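# A Nearly Logarithmic Lower Bound for Parallel Query Scheduling with Memory-Resident Results

Claude

*Autonomous unpublished manuscript*

**Abstract**

Garofalakis and Ioannidis showed that, for fixed resource dimensions and granularity, independent query pipelines can be scheduled within a constant factor of a bound formed from the longest clone, the average work, and the average memory volume. They left open the performance attainable under execution dependencies, and proposed that critical path, average work, and average volume characterize the response time of a general plan. We show that this proposal fails in the worst case when intermediate results must stay in memory until they are consumed. For every $\delta>0$, we construct arbitrarily large bushy plans of $n$ tasks on which every schedule exceeds all three parameters by a factor of $(\log n)^{1-\delta}$. This holds even though the system has $\Omega_\delta(\log\log n)$ times the memory that sequential execution needs. The plans are *uniform*: they are binary, they use one time-shared and one space-shared resource, and all their clones have the same cost. For uniform plans of fixed granularity the exponent is optimal: under any fixed factor of extra memory, the worst-case gap is $(\log n)^{1-o(1)}$. We also show that no other function of the three parameters avoids this error, even with sequential peak memory as a fourth parameter.

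## 1 Introduction

A parallel query optimizer cannot afford to schedule every plan that it considers, so it needs a few easily computed numbers that predict response time. Ganguly et al. [GGS96] suggested the *critical path* and the *average work* per site. Garofalakis and Ioannidis [GI14] studied sites with both time-shared (TS) resources, such as CPUs, and space-shared (SS) resources, such as memory. They added a third number, the *average volume*, which is the memory-time product per site.

For independent pipelines, their LevelSched algorithm comes within a factor of the largest of these numbers that does not depend on the size of the input [GI14, Theorem 4.3]. They leave open the derivation of performance bounds under blocking constraints and execution dependencies [GI14, Section 4.5]. They also propose that the same three numbers suffice as a cost model for arbitrary plans [GI14, Section 6].

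This paper concerns *memory-materialization dependencies*, in which a result stays in memory until its consumer has finished. Under such a dependency, memory can be held by a part of the plan that is not running.

**Example 1.1:** Consider a chain of hash joins in which each task probes the table built by its predecessor. Suppose that some tasks also probe a second table, computed by a separate subplan. While the chain waits for that subplan, its latest table occupies memory. The subplan may be a chain of the same kind, and so on, so one running task can keep a whole stack of idle tables alive. The volume charges a table only for the time needed to build it and probe it. ∎

It is not surprising that parallelism suffers when memory barely holds one such stack. The real question is whether the three parameters become accurate once there is *headroom*, say a hundred times the memory that sequential execution needs. For ordinary precedence constraints they do, and a factor of two is enough (Section 6).

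**Our Contributions.** We show that, in the worst case, constant headroom removes almost none of the error. Let $LB$ be the largest of the three parameters. All our results concern *uniform plans*, which are binary task trees with equal-cost clones of a fixed granularity and memory-resident results.

- For every $\delta>0$, there are arbitrarily large plans whose optimal response time is at least $(\log n)^{1-\delta}\cdot LB$, on systems with headroom $\Omega_\delta(\log\log n)$. The bound is unconditional and applies to all schedules, including those that preempt tasks and move tables between sites at no cost.
- A standard work-stealing argument schedules every feasible uniform plan in time $O(\log n)\cdot LB$. Thus, for every fixed headroom, the worst-case gap is $(\log n)^{1-o(1)}$.
- Each hard plan has a companion that runs in time $O(LB)$ and has the same three parameters and the same sequential peak memory. Combining these numbers in some other way therefore cannot help.

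Our results are asymptotic, and the plans are far larger than practical queries. They limit what can be proved about the cost model, but do not contradict its good behavior in experiments.

**Roadmap.** Section 2 defines the model. Section 3 constructs the hard plans, and Section 4 bounds their response time. Section 5 draws the consequences for cost models. Section 6 discusses earlier work, and Section 7 concludes. All proofs are in Appendix A.

## 2 Problem Formulation

### 2.1 System and Query Plan Model

**System Architecture.** There are $P$ identical sites, each with one CPU and one unit of memory. We fix a granularity $\lambda\le 1/2$ such that $1/\lambda$ is an integer. Every hash table has size $\lambda$, so the system can hold $M=P/\lambda$ tables. All logarithms are to base 2.

**Query Execution Plan Model.** A *uniform plan* is a rooted tree of $n$ tasks, each with at most two children. A task $v$ is a pipeline made of one `build` clone, which creates the table of $v$, and one `probe` clone for each child, which reads that child's table at the site holding it. Every clone has work 1, stand-alone time 1, and memory demand $\lambda$, the size of the table that it writes or reads. A *subplan* consists of a task and all its descendants.

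Let $H$ be the largest number of tasks on a leaf-to-root path. Since there are $2n-1$ clones, the critical path, average work, and average volume are
$$H,\qquad \frac{2n-1}{P},\qquad \frac{\lambda(2n-1)}{P}.$$
We write $LB$ for their maximum and $\mathrm{OPT}$ for the optimal response time.

Any execution gives each task $v$ a start time $a(v)\ge0$ and a finish time $b(v)$. The table of $v$ is *resident* from $a(v)$ up to, but not including, the finish time of its parent. The root's table is resident while the root runs. These times satisfy two conditions.

- **(C1)** We have $b(v)\ge a(v)+1$, and no task starts before its children finish.
- **(C2)** At most $M$ tables are resident at any time.

We call any assignment of times satisfying (C1) and (C2) a *schedule*. Our lower bound uses nothing else. Let $S$ be the least $M$ for which a schedule exists. The *headroom* of the system for the plan is $M/S$.

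For upper bounds we use *step schedules*. Here each task is assigned to one step, later than the steps of its children. Its table is held from that step through the step of its parent.

**Lemma 2.1** *A step schedule with $h$ steps and at most $M$ tables per step can be executed on the $P$ sites in time $h/\lambda$, without moving any table. Conversely, if a schedule exists, then so does a step schedule with one task and at most $M$ tables per step.*

In particular, $S$ is the peak memory of the best sequential execution.

### 2.2 Problem Statement and Overview of Approach

> **Given:** A granularity $\lambda$, a headroom $K\ge1$, and a size $n$.
>
> **Find:** The largest value $\Gamma_K(n)$ of $\mathrm{OPT}/LB$ over uniform plans with at most $n$ tasks and systems with headroom at least $K$.

Our plans are nested chains, as in Example 1.1. Each chain absorbs subplans of many widely separated sizes, at evenly spaced positions. We call the logarithm of a size, to a suitable base, its *scale*. The argument has three steps.

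1. Suppose that two chains advance together, and the larger one absorbs a subplan that is much smaller than either. That subplan typically runs while the second chain and all its enclosing chains hold memory.
2. Some of these chains have scales that the small subplan's own stack skips over. Their memory is therefore additional to that stack, and these costs add up over the levels of nesting.
3. Consequently, a chain can afford concurrent partners at only a few orders of magnitude of scale difference. A set of scales with so few kinds of differences must be small, so few chains advance together.

### 2.3 Assumptions

**A.1 No Spilling or Recomputation.** Each table is built once and stays in memory until its consumer finishes.

**A.2 Given Clones.** Degrees of parallelism and memory demands are fixed, as in the theorems of [GI14].

**A.3 Waiting Is Allowed.** A finished table may wait in memory for its consumer. In [GI14], memory dependencies may also require siblings to run together and their parent to follow at once. Our lower bound continues to hold under those requirements. Our upper bounds do use waiting.

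## 3 Constructing the Hard Plans

### 3.1 Notation and Definitions

The construction depends on a real number $\varepsilon$ and an integer $t$ with
$$0<\varepsilon\le 1/100,\qquad \varepsilon^3t\ge2. \tag{1}$$
Table 1 lists the quantities derived from them.

| Symbol | Value | Semantics |
|---|---|---|
| $k$ | $2^t$ | Limit on the depth of nesting |
| $R$ | $k^9$ | Size ratio between consecutive scales |
| $\beta$ | $2(1+\varepsilon)$ | Growth rate of the scale drops |
| $c_j$ | $\lceil\beta^j\rceil$ | Scale drop of mode $j$, for $1\le j\le t$ |
| $L$ | $t\,c_t$ | Scale of the whole plan |
| $n$ | $R^L$ | Number of tasks |

*Table 1: Notation*

**Definition 3.1** The plan $Q(\sigma,x)$ of *scale* $\sigma$ and *depth* $x$ is defined recursively.

If $x=k$ or $\sigma\le c_t$, it is a *plain path* of $R^\sigma$ tasks.

Otherwise it has a *spine*, which is a path of $R^\sigma/k$ tasks ending at its root. For each *mode* $j=1,\dots,t$, cut the spine into consecutive *$j$-segments* of
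$$g_j=2^{j-t}R^{\sigma-c_j}$$
tasks each. The $j$-th task of every $j$-segment receives, as an additional child, the root of a fresh copy of $Q(\sigma-c_j,x+1)$. This copy is a *side plan* of mode $j$. A $j$-segment together with this side plan is a *$j$-unit*.

The hard plan is $Q=Q(L,0)$. ∎

Thus, side plans of mode $j$ contain a $2^{-j}$ fraction of the tasks of $Q(\sigma,x)$, and the spine contains the remaining $2^{-t}$ fraction. Each successive mode carries half as much work as the one before, and drops slightly more than twice as far in scale.

**Lemma 3.1** *$Q$ is a well-defined uniform plan with $n$ tasks. It has $S=k+2$ and $n/k\le H\le 2n/k$.*

### 3.2 The Spines Above a Typical Task

A spine inherits the scale and depth of the subplan $Q(\sigma,x)$ that defines it, and it *encloses* every task of that subplan, including its own. A *spine task* is a task on a spine; plain paths are not spines. We write $\sigma(u)$ for the scale of the spine on which $u$ lies.

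**Definition 3.2** A spine task $v$ is *$j$-thin*, for $1\le j\le t$, if fewer than $\varepsilon^22^j$ of the spines enclosing it have scale at most $\sigma(v)+\beta^{j-1}$. ∎

**Lemma 3.2** *At least $0.6n$ tasks are spine tasks. At most $0.1n$ of them are $j$-thin for more than $70\varepsilon t$ values of $j$.*

This lemma is a property of the plan alone. No scheduling decision can affect it.

## 4 The Lower Bound

In Sections 4.1 and 4.2 we fix a schedule of $Q$ with $M\le\varepsilon^3tk$ and response time $T\le n$.

### 4.1 Charging for Idle Memory

The *span* of a connected set of tasks is the half-open interval from its earliest start time to the finish time of its topmost task. A spine is *open* during its span. An open spine always has a resident table.

For a spine task $u$, let $U_j(u)$ be the $j$-unit whose segment contains $u$. Let $N_j(u)$ be the number of spines that have scale in $(\sigma(u)-c_j,\ \sigma(u)]$ and are open throughout the span of $U_j(u)$. Define
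$$\mathrm{load}(u)=\sum_{j=1}^t2^{-j}N_j(u).$$
The next lemma converts the global memory limit into an average budget for individual tasks.

**Lemma 4.1** *The sum of $\mathrm{load}(u)$ over all spine tasks is at most $Mn/k$.*

To use this budget, we need small units to finish quickly compared with the lifetimes of larger spines.

**Definition 4.1** A spine task $u$ is *regular* if both of the following hold.

- (a) For every $j$, the span of $U_j(u)$ has length at most $k^5R^{\sigma(u)-c_j}$.
- (b) Every spine that encloses $u$ is open at all times within $2k^5R^{\sigma-1}$ of $a(u)$, where $\sigma$ is the scale of that spine. ∎

**Lemma 4.2** *At most $6n/k$ spine tasks are not regular.*

### 4.2 Bounding Independent Parallelism

Call a spine task *good* if it is regular, has load at most $10\varepsilon^3t$, and is $j$-thin for at most $70\varepsilon t$ values of $j$. By the preceding lemmas, a constant fraction of all tasks are good. The central fact is that few of them can run together.

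**Lemma 4.3** *At most $2t^2\varepsilon^{-81\varepsilon t}$ good tasks start in any interval $[\tau,\tau+1)$.*

### 4.3 The Gap and Its Tightness

**Theorem 4.1** *Assume (1) and $M\le\varepsilon^3tk$. Then every schedule of $Q$ has response time*
$$T\ \ge\ \frac{\varepsilon^{81\varepsilon t}}{6t^2}\cdot n .$$

The three parameters predict a speedup of order $k$. The theorem allows only $k^{O(\varepsilon\log(1/\varepsilon))}$, up to logarithmic factors in $k$. Moreover, the scale drops grow only slightly faster than their frequencies fall, so $\log n$ is not much larger than $k$. This gives the following bound.

**Theorem 4.2** *Assume (1) and $k\ge4/\lambda$, and let $P=\lfloor\lambda\varepsilon^3tk\rfloor$. Then the headroom for $Q$ is at least $\varepsilon^3t/2$, we have $t\le\log\log n\le2t$, and*
$$\mathrm{OPT}\ \ge\ \frac{\lambda\,\varepsilon^{82\varepsilon t}}{216\,t^4}\cdot\log n\cdot LB .$$

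For the other direction we adapt the work-stealing argument of Blumofe and Leiserson [BL99]. It is included only to establish tightness.

**Proposition 4.1** *Every uniform plan with headroom at least 1 has $\mathrm{OPT}\le(2\log n+4+1/\lambda)\cdot LB$.*

**Corollary 4.1** *Fix $\lambda$.*

1. *For every $\delta>0$ there is a $\gamma>0$ such that, for infinitely many $n$, some uniform plan of $n$ tasks has $\mathrm{OPT}\ge(\log n)^{1-\delta}LB$ on a system with headroom at least $\gamma\log\log n$.*
2. *For every fixed $K\ge1$, we have $\Gamma_K(n)=(\log n)^{1-o(1)}$.*

The gap is caused by memory residence. If tables could be written out and read back for free, a task would need room for three tables only while running. List scheduling [Gra66] would then finish in $n/\lfloor M/3\rfloor+H$ steps, which takes $O(LB)$ time for fixed $\lambda$.

The lower bound also carries over to larger systems. Additional TS or SS resources can be given zero requirements. Replacing every clone by $c$ identical clones, on $cP$ sites, changes neither the three parameters nor conditions (C1) and (C2).

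## 5 Parallel Query Optimization

Two uses of the three parameters are suggested in [GI14]: taking their maximum, and comparing them componentwise. Corollary 4.1 addresses the first. The next theorem shows that the parameters themselves lack the necessary information, however they are used.

**Theorem 5.1** *In the setting of Theorem 4.2, there is a uniform plan $Q'$ with the same $n$, $H$, and $S$ as $Q$ whose optimal response time on the same system is at most $5H/\lambda$.*

The plans $Q$ and $Q'$ have the same critical path, average work, average volume, and sequential peak memory. Let $E$ be any estimate computed from these four numbers and the system configuration. Suppose that $E\le\mathrm{OPT}\le\rho E$ for all uniform plans with at most $n$ tasks and headroom at least $K$. Since $E$ takes the same value on $Q$ and $Q'$, the factor $\rho$ is at least $\lambda/5$ times the gap of $Q$. For fixed $K$ and $\lambda$, this gives $\rho\ge(\log n)^{1-o(1)}$.

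By Proposition 4.1, the plain maximum already achieves $\rho=O(\log n)$. On uniform plans, it is therefore optimal among such estimates up to a factor of $(\log n)^{o(1)}$.

## 6 Related Work

Bounds based on critical path and work go back to Graham [Gra66], and resource-time products to Garey and Graham [GG75]. For jobs with precedence constraints and a space-shared resource, Chakrabarti and Muthukrishnan [CM96] and Augustine et al. [ABI09] give schedules within a logarithmic factor of these bounds, along with examples that have a logarithmic gap. Das and Sun [DS25] use such examples to prove hardness of approximation.

In those models a job releases its resource when it finishes, and the examples rely on jobs that need essentially the whole resource. The gap disappears with headroom 2. Indeed, in a greedy schedule a ready job then waits only while more than half of the resource is in use, so the makespan is at most the critical path plus twice the volume bound. Our gap survives every constant headroom, and each of our tasks uses a vanishing fraction of memory.

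The closest model is that of Eyraud-Dubois et al. [EMSV14], who extend the sequential tree evaluation problem of Sethi and Ullman [SU70] to several processors. Conditions (C1) and (C2) are essentially their pebble-game model. They prove the work and volume bounds, and use the volume bound to show that minimum makespan and minimum memory cannot both be approximated within constant factors. Their lower bound that goes beyond volume concerns schedules of exactly optimal makespan. Our result shows that the volume bound itself can be too low by a nearly logarithmic factor.

In multithreaded computation, linear speedup on $p$ processors is possible with $p$ times the sequential space for strict computations [BL99]. It is also possible with additional space proportional to $p$ times the depth [BGM99]. Blumofe and Leiserson [BL98] give strong trade-offs between space and speedup for general computations, whose dependency graphs are not trees.

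The idea of forcing conflicts through widely separated time scales appears in the job-shop construction of Feige and Scheideler [FS02], as well as in [ABI09, DS25]. There, jobs at different scales conflict directly over a resource. Here, memory is interchangeable and no two tasks conflict. The obstruction comes from adding up idle memory over disjoint ranges of scales.

## 7 Conclusions

The constant-factor guarantee of [GI14], measured against critical path, work, and volume, cannot be extended to bushy plans with memory-resident results. For uniform plans of fixed granularity, the best possible factor is $(\log n)^{1-o(1)}$ under any fixed headroom, and no other formula in the same parameters has a better exponent.

Several questions remain. We have not determined the lower-order factor in $\Gamma_K(n)$, nor the headroom at which the gap becomes constant; Corollary 4.1 shows only that it is $\Omega(\log\log n)$. Our results also do not bound the performance of algorithms measured against the true optimum. For query optimization, the natural next step is to look for an inexpensive statistic that accounts for the idle memory exposed by Lemma 4.1.

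## A Proofs of Theoretical Results

We begin with three elementary properties of schedules. The third is the classical argument for register counts [SU70].

**Lemma A.1** *Every schedule has the following properties.*

1. *A connected set of tasks has a resident table at every time in its span. If its topmost task has a parent, this remains true until that parent finishes.*
2. *At most $M\Delta$ tasks start in a half-open interval of integer length $\Delta$.*
3. *If two disjoint subplans each have $m\ge1$ resident tables at some time, then the smallest subplan containing both has $m+1$ resident tables at some time.*

**Proof:** For (1), follow the path from the earliest-starting task to the topmost one. The residence intervals of consecutive tasks on this path overlap.

For (2), the tasks that start in a half-open unit interval all have resident tables when the last of them starts. Hence there are at most $M$ of them.

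For (3), let $r$ be the root of the smallest subplan containing both. The two subplans lie below different children of $r$. At the later of the two given times, one branch has $m$ resident tables and $r$ has not finished. The other branch has already started, so by (1) it has a resident table too. ∎

**Proof of Lemma 2.1:** Each table is held for an interval of steps, and at most $M$ of these intervals contain any one step. By interval coloring, we can assign the tables to $M$ slots, $1/\lambda$ per site, so that tables sharing a slot are never held together. In any step, at most one clone works on each slot. A site therefore has at most $1/\lambda$ units of work per step, and time-sharing completes the step in time $1/\lambda$.

Conversely, given a schedule, execute the tasks one per step in order of start time. Suppose that the table of a non-root task $v$ is held in the step of $z$. Then $a(v)\le a(z)\le a(\mathrm{parent}(v))$, so this table is resident at time $a(z)$ in the given schedule. The root's table is held only in its own step. Hence at most $M$ tables are held in each step. ∎

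**Proof of Lemma 3.1:** Consider $Q(\sigma,x)$ with $x<k$ and $\sigma>c_t$. The $c_j$ are strictly increasing, so every $g_j$ is a multiple of $g_t=R^{\sigma-c_t}>t$. The number of $j$-segments is the integer $2^{-j}R^{c_j}$. Side plans of mode $j$ are attached at positions congruent to $j$ modulo $g_t$. No task therefore receives two side plans, and the tree is binary. By induction, its size is
$$R^\sigma/k+\sum_{j=1}^t2^{-j}R^{c_j}R^{\sigma-c_j}=R^\sigma .$$

The top spine of $Q$ has $n/k$ tasks, and each of its side plans has at most $n/R$. This gives the bounds on $H$.

To execute $Q$ sequentially, proceed along each spine and evaluate each side plan just before it is needed. A plain path needs two tables, and a spine task needs at most three. Each level of nesting holds one further table while a side plan is evaluated. Thus $S\le k+2$.

For the reverse inequality, note that $c_1=3$ and $L-3k>c_t$. Following only side plans of mode 1 therefore leads to plain paths at depth $k$, each of which needs two tables. Every spine has at least two side plans of mode 1. Applying Lemma A.1(3) at each of the $k$ levels gives $S\ge k+2$. ∎

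**Proof of Lemma 3.2:** Since $c_i\le2\beta^i$, for $0\le j\le t$ we have
$$\sum_{i=1}^{j}2^{-i}c_i\ \le\ 2\sum_{i=1}^j(1+\varepsilon)^i\ \le\ \frac{3(1+\varepsilon)^j}{\varepsilon}. \tag{2}$$

Give a sequence of modes $(j_1,\dots,j_x)$ the weight $\prod_i2^{-j_i}$. The sequences of length $x$ have total weight $(1-1/k)^x\le1$. For $x<k$, following such a sequence from the top of $Q$ leads to spines exactly when $\sum_ic_{j_i}<(t-1)c_t$. In that case the spines reached contain $n/k$ times the weight of the sequence in tasks.

By Markov's inequality and (2), the sequences of a given length $x<k$ that fail this condition have total weight at most
$$\frac{k\cdot3(1+\varepsilon)^t}{\varepsilon(t-1)c_t}\ \le\ \frac{3}{\varepsilon(t-1)}\ <\ 0.01 .$$
The fraction of spine tasks is therefore at least
$$\frac1k\sum_{x=0}^{k-1}\left((1-1/k)^x-0.01\right)\ \ge\ 1-\frac1e-0.01\ >\ 0.6 .$$

Now fix $j$, and put $w=\lfloor\varepsilon^22^j\rfloor$ and $y=\beta^{j-1}$. Suppose that a spine task has depth at least $w$, and that the last $w$ scale drops leading to it sum to at most $y$. Then $w+1>\varepsilon^22^j$ enclosing spines lie within $y$ of its scale, so it is not $j$-thin.

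There are at most $wn/k\le\varepsilon^2n$ spine tasks of depth less than $w$. For a fixed depth $x\ge w$, consider the sequences whose last $w$ drops sum to more than $y$. For each of them, the values $\min(c/y,1)$ over those drops $c$ sum to at least 1. Their total weight is therefore at most
$$w\sum_{i=1}^t2^{-i}\min(c_i/y,1)\ \le\ w\left(\frac{3(1+\varepsilon)^{j-1}}{\varepsilon y}+\frac{2}{2^j}\right)\ \le\ 6\varepsilon+2\varepsilon^2,$$
where we used (2) for the terms with $i<j$.

Summing over the at most $k$ depths, at most $(6\varepsilon+3\varepsilon^2)n\le7\varepsilon n$ tasks are $j$-thin. Summing over $j$ and applying Markov's inequality completes the proof. ∎

**Proof of Lemma 4.1:** The number $N_j(u)$ depends only on the unit $U=U_j(u)$, so we may write it as $N(U)$.

Fix any task $z$. Let $U_1,\dots,U_x$ be the units whose side plans contain $z$, from outermost to innermost. Let $\sigma_1>\dots>\sigma_x$ be the scales of these side plans, and put $\sigma_0=L$.

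The time $a(z)$ lies in the span of every $U_i$. Hence all spines counted by $N(U_i)$ are open at time $a(z)$. Their scales lie in $(\sigma_i,\sigma_{i-1}]$, and these ranges are disjoint, so no spine is counted twice. Distinct spines have no task in common. By Lemma A.1(1) and (C2),
$$\sum_{i=1}^xN(U_i)\le M .$$

Now sum over all $n$ tasks $z$. Each unit is counted once for every task in its side plan. The side plan of a $j$-unit has $R^{\sigma-c_j}=k2^{-j}g_j$ tasks, which is $k2^{-j}$ for each task of the segment. Therefore
$$\sum_u\sum_{j=1}^tk\,2^{-j}N_j(u)\le Mn,$$
as claimed. ∎

**Proof of Lemma 4.2:** We use $t\le k$ and $M\le k^2$.

*Condition (a).* Fix a depth and a mode $j$. The $j$-units of the spines at this depth are disjoint connected sets. By Lemma A.1(1), their spans have total length at most $MT\le Mn$.

If a unit has a span longer than $k^5R^{\sigma-c_j}$, then the number $g_j\le R^{\sigma-c_j}$ of tasks in its segment is less than the length of its span divided by $k^5$. Such segments therefore contain at most $Mn/k^5$ tasks in total. Summing over $k$ depths and $t$ modes, at most $n/k$ tasks violate (a).

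*Condition (b).* Fix a spine of scale $\sigma$ with span $[\alpha,\omega)$, and let $\Delta=2k^5R^{\sigma-1}$. Every task that it encloses starts before $\omega$. Such a task violates (b) for this spine only if it starts before $\alpha$, in $[\alpha,\alpha+\Delta)$, or in $[\omega-\Delta,\omega)$. By Lemma A.1(2), the last two cases account for at most $2M\Delta$ tasks.

A task that starts before $\alpha$ belongs to a side plan of this spine. That side plan's consumer finishes after $\alpha$, so the side plan has a resident table at time $\alpha$. There are at most $M$ such side plans, each with at most $R^{\sigma-1}$ tasks.

In all, at most $5Mk^5R^{\sigma-1}\le 5R^\sigma/k^2$ of the $R^\sigma$ enclosed tasks violate (b) for this spine. Spines of equal depth enclose disjoint sets of tasks. Summing over the $k$ depths, at most $5n/k$ tasks violate (b). ∎

**Proof of Lemma 4.3:** Let $X$ be the set of good tasks that start in $[\tau,\tau+1)$. By (C1), they lie on distinct spines. We first establish the following claim.

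*Claim.* Let $u,v\in X$ satisfy $0\le\sigma(u)-\sigma(v)<c_j$. Then every spine that encloses $v$ and has scale at most $\sigma(u)$ is counted by $N_j(u)$.

Let $\sigma$ be the scale of such a spine. Then $\sigma(u)-c_j<\sigma(v)\le\sigma\le\sigma(u)$, so $\sigma$ lies in the required range. The span of $U_j(u)$ contains $a(u)$. Since $u$ is regular, this span has length at most
$$k^5R^{\sigma(u)-c_j}\le k^5R^{\sigma-1}.$$
As $|a(u)-a(v)|<1$, the whole span lies within $2k^5R^{\sigma-1}$ of $a(v)$. Since $v$ is regular, the spine is open throughout it. This proves the claim.

*Tasks of equal scale.* Apply the claim with $j=1$ to the spines of those tasks of $X$ that have the same scale as $u$. Their number is at most
$$N_1(u)\le2\,\mathrm{load}(u)\le20\varepsilon^3t\le t. \tag{3}$$

*Tasks of different scales.* For $u\in X$, define
$$\Phi(u)=\{\,j:\ u\text{ is }j\text{-thin, or }N_j(u)\ge\varepsilon^22^j\,\}.$$
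Each $j$ with $N_j(u)\ge\varepsilon^22^j$ contributes at least $\varepsilon^2$ to the load of $u$. There are therefore at most $10\varepsilon t$ such values, and $|\Phi(u)|\le80\varepsilon t$.

Suppose that $u,v\in X$ satisfy $\beta^{j-1}\le\sigma(u)-\sigma(v)<\beta^j$ for some $1\le j\le t$. If $v$ is not $j$-thin, then at least $\varepsilon^22^j$ spines enclose $v$ and have scale at most $\sigma(v)+\beta^{j-1}\le\sigma(u)$. The claim then gives $N_j(u)\ge\varepsilon^22^j$. In either case,
$$j\in\Phi(u)\cup\Phi(v). \tag{4}$$

*Counting scales.* Fix a set $\Phi\subseteq\{1,\dots,t\}$, and let $Y$ be the set of scales of the tasks $u\in X$ with $\Phi(u)=\Phi$. Let $y_j$ be the largest number of points of $Y$ in a half-open interval of length $\beta^j$. Scales are integers, so $y_0\le1$. Since $\beta\le3$, we always have $y_j\le3y_{j-1}$.

If $j\notin\Phi$, then by (4) any subset of $Y$ with diameter less than $\beta^j$ has diameter less than $\beta^{j-1}$. In that case $y_j=y_{j-1}$. It follows that $y_t\le3^{|\Phi|}$. All scales lie in $[1,L]$ and $L\le2t\beta^t$, so
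$$|Y|\le2t\cdot3^{|\Phi|}.$$

Finally, combine this with (3) and sum over the possible sets $\Phi$:
$$|X|\ \le\ 2t^2\sum_{i\le80\varepsilon t}\binom ti3^i\ \le\ 2t^2\,\varepsilon^{-80\varepsilon t}\sum_{i=0}^t\binom ti(3\varepsilon)^i\ \le\ 2t^2\,\varepsilon^{-80\varepsilon t}e^{3\varepsilon t}.$$
Since $e^3\le1/\varepsilon$, this is at most $2t^2\varepsilon^{-81\varepsilon t}$. ∎

**Proof of Theorem 4.1:** If $T>n$, there is nothing to prove. Otherwise the lemmas of Sections 4.1 and 4.2 apply.

By Lemma 4.1, the total load is at most $\varepsilon^3tn$, so at most $0.1n$ tasks have load above $10\varepsilon^3t$. Together with Lemmas 3.2 and 4.2, this shows that at least
$$(0.6-0.1-0.1-6/k)\,n\ \ge\ n/3$$
tasks are good. They all start in $[0,T-1]$, which is covered by at most $T$ half-open unit intervals. Lemma 4.3 gives $n/3\le2t^2\varepsilon^{-81\varepsilon t}\,T$. ∎

**Proof of Theorem 4.2:** The choice of $P$ gives
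$$\varepsilon^3tk\ \ge\ M\ \ge\ \varepsilon^3tk-1/\lambda\ \ge\ \tfrac12\varepsilon^3t\,(k+2).$$
Since $S=k+2$, the headroom is at least $\varepsilon^3t/2\ge1$. In particular, $P\ge\lambda k$. With $H\le2n/k$, this gives $LB\le2n/(\lambda k)$. By Theorem 4.1,
$$\frac{\mathrm{OPT}}{LB}\ \ge\ \frac{\lambda k\,\varepsilon^{81\varepsilon t}}{12t^2}.$$

We also have $\log n=9t^2c_t$, and hence
$$k\ \le\ \log n\ \le\ 18t^2k(1+\varepsilon)^t .$$
This implies $t\le\log\log n\le2t$. Since $(1+\varepsilon)^t\le\varepsilon^{-\varepsilon t}$, it also implies $k\ge\varepsilon^{\varepsilon t}\log n/(18t^2)$. Substituting this bound on $k$ proves the theorem. ∎

**Proof of Proposition 4.1:** Put $B=\lfloor\log n\rfloor+2$ and $p=\max\{1,\lfloor M/B\rfloor\}$, so that $p\ge M/(2B)$. We give a step schedule with at most $n/p+H$ steps. If $M<B$, the sequential schedule from Lemma 2.1 suffices.

Otherwise we construct the schedule backwards in time, using $p$ stacks of tasks. Initially one stack contains the root and the others are empty. Before each step, as long as some stack is empty and another has at least two entries, move an entry from the latter to the former. In the step, pop the top task of every nonempty stack and push its children, the one with the larger subplan first.

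These operations preserve the following invariant: the subplan of each entry is at least as large as the subplans of all entries above it combined. A stack therefore has at most $\lfloor\log n\rfloor+1$ entries. The tables held in a step are those of the popped tasks and of the entries present after the pushes. There are at most $pB\le M$ of them.

A step either pops $p$ tasks or pops every entry of every stack. There are at most $n/p$ steps of the first kind. Each step of the second kind reduces the greatest height of a remaining subplan, so there are at most $H$ of these. Reversing the order of the steps gives the required schedule.

By Lemma 2.1, in both cases
$$\mathrm{OPT}\ \le\ \frac1\lambda\left(\frac{2Bn}{M}+H\right)\ =\ \frac{2Bn}{P}+\frac H\lambda\ \le\ (2B+1/\lambda)\,LB. \qquad ∎$$

**Proof of Corollary 4.1:** Choose $\varepsilon\le1/100$ with $82\varepsilon\log(1/\varepsilon)\le\delta/2$, put $\gamma=\varepsilon^3/4$, and let $t$ grow. In Theorem 4.2, the headroom is at least $\gamma\log\log n$. Also,
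$$\varepsilon^{82\varepsilon t}\ge2^{-\delta t/2}\ge(\log n)^{-\delta/2},$$
and $216t^4/\lambda\le(\log n)^{\delta/2}$ for large $t$. This proves (1).

For (2), the headroom of these plans eventually exceeds any fixed $K$. For consecutive values of $t$, the logarithms $9t^2c_t$ of their sizes differ by a factor of at most 3. Hence, for every $\delta\in(0,1)$ and all large $n$,
$$\Gamma_K(n)\ge\left(\tfrac13\log n\right)^{1-\delta}.$$
Proposition 4.1 supplies the upper bound. ∎

**Proof of Theorem 5.1:** Since $n\ge2^{9k}$ and $n/k\le H\le2n/k$, we have $2^{k+1}\le H\le n/2$ and $H\ge8k$.

Take a complete binary tree with $2^k$ leaves, and place a *main path* of $H-k-1$ tasks above its root. This uses at most $2H\le n$ tasks. At most $n\le kH$ further tasks are needed to reach a total of $n$. Divide them into $r\le3k$ paths of at most $H/2$ tasks each. Attach these paths, one apiece, to the last $r$ tasks of the main path. The resulting plan $Q'$ is binary and has $n$ tasks. Since $r+H/2\le H$, its critical path is exactly $H$.

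Execute the complete binary tree sequentially in depth-first order, which holds at most $k+2$ tables. Then execute the main path sequentially. Whenever its next task needs an attached path that has not been computed, first execute the next $k/2$ attached paths in parallel, or all that remain if there are fewer.

Such a batch holds at most two tables per attached path and one for the main path. While the main path advances, at most $k/2+2$ tables are held. The schedule therefore never holds more than $k+2\le M$ tables. There are at most six batches, so it has at most
$$2^{k+1}+H+6\cdot H/2\ \le\ 5H$$
steps. Lemma 2.1 gives a response time of at most $5H/\lambda$.

This schedule also shows that $Q'$ has $S\le k+2$. Conversely, a task with two children needs three tables. Applying Lemma A.1(3) at the remaining $k-1$ levels of the complete binary tree gives $S\ge k+2$. Thus $Q$ and $Q'$ have the same $n$, $H$, and $S$. ∎
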